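# Same Geometry, Shorter Proof: Signal and Diffusion in Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) can reach the accuracy of gradient-based fine-tuning while moving much farther in parameter space. Hoy, Wang and Pan (2026) explain this with a signal–diffusion theorem. On a rank-$r$ quadratic landscape in dimension $d$, their model of ES has mean squared displacement $\alpha^2T(d-r)/N+\mathcal O(r)$ and moves almost orthogonally to gradient descent. Their derivation passes through a sixth-order Wick expansion. We give a proof in which the only quantities computed for a single step are the mean and variance of the scalar reward. The covariance of the update is obtained by differentiating these two functions. All eight propositions of the original paper follow, with explicit constants. A sign-flip argument also extends the scaling law and the near-orthogonality to the z-scored algorithm itself.

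## 1 Introduction

ES trains a model by scoring random perturbations of its weights and averaging the perturbations according to their scores. It needs no backpropagation and works on large language models with populations of about thirty (Qiu et al., 2025). The resulting weight changes are far larger than those of gradient-based reinforcement learning, and nearly orthogonal to them.

Hoy et al. (2026) account for this in three stages. They compute the mean and covariance of one ES step on a quadratic landscape. They keep the leading terms to define an Ornstein–Uhlenbeck (OU) surrogate. They then solve the surrogate and compare it with gradient descent (GD). We call this chain, their Propositions 1–8 with the cosine estimate of their Remark 9, the *signal–diffusion theorem*. Most of the work is in the first stage, where fourth- and sixth-order Gaussian moments are expanded and most of the terms cancel. Can the answer be reached without producing those terms?

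In this note we regard the reward variance as a function of the current parameters. Its Hessian is exactly the term that the Wick expansion is used to find. On a quadratic landscape the variance is itself quadratic, so its Hessian can be read off.

The contributions are:

1. A one-step covariance formula for general, even discontinuous, rewards. It replaces both the linear and the quadratic calculation.
2. A complete short proof of the signal–diffusion theorem (Appendices B.1–B.4), including a nonasymptotic cosine bound.
3. A direct proof of the scaling law and near-orthogonality for z-scored ES, which needs neither the covariance formula nor the surrogate (Appendix B.5).

## 2 Related Work

**Theory of ES for language models.** The theorem, the surrogate and the split into active and flat directions are due to Hoy et al. (2026). Our Proposition 1 is their conditioning argument, applied to a whole run at once. Dailey et al. (2026) independently study the same noisy quadratic model by splitting perturbations along and across the gradient. For curved landscapes they state the mean step and a leading-order noise magnitude. Gu et al. (2026) give an approximate drift law, assuming that the useful component is negligible. We know of no other proof of the full theorem. The unbiasedness of ES under uninformative selection is classical (Hansen, 2016), and high-dimensional OU models of training appear in Antognini and Sohl-Dickstein (2018).

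**Gaussian smoothing.** The first derivative of the Gaussian density gives the usual ES gradient estimator (Salimans et al., 2017; Nesterov and Spokoiny, 2017). The second gives a Stein identity (Stein, 1981) that is used for zeroth-order Hessian estimation, for example by Zhu (2021). Both identities are standard, and we rederive them below. Our step is to apply the second one to the *squared* reward. Related estimator variances are computed by expanding Gaussian moments in Maheswaranathan et al. (2018) and Bird et al. (2018). The sign flip in Appendix B.5 is a standard symmetrization device.

## 3 Methodology

### 3.1 Evolution strategies

Fix a reward $R:\mathbb R^d\to\mathbb R$, scales $\alpha,\sigma>0$ and $\sigma_\xi\ge0$, and a deterministic starting point $\theta_0$. A query at $x$ returns
$$Y(x)=R(x+\sigma\epsilon)+\sigma_\xi\xi,$$
where $\epsilon\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ are independent. For population size $N$, write
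$$m(x)=\mathbb E\,Y(x),\qquad V(x)=\operatorname{Var}Y(x),\qquad \kappa=\alpha^2/N.$$
At the current point $\theta$, ES makes $N$ fresh independent queries $(\epsilon_i,Y_i)$ and moves by
$$\Delta\theta=\frac\alpha N\sum_{i=1}^NZ_i\epsilon_i. \tag{1}$$

Hoy et al. work with three versions of this process. We prove each of their results for the version in which they derive it.

- **Z-scored ES** (their Proposition 1). The $Z_i$ are the $Y_i$ standardized by their sample mean and standard deviation, so that $\sum_iZ_i^2=N$. This requires $N\ge2$ and rewards that are almost surely not all equal.
- **Population-normalized ES** (their Propositions 2–3). Here $Z_i=(Y_i-m(\theta))/\sigma_R$, where $\sigma_R^2=V(\theta)>0$.
- **The OU surrogate** (their Propositions 4, 7 and 8). For $R(\theta)=-\frac12\theta^\top Q\theta$, hold $\sigma_R$ fixed and put $a=\alpha\sigma/\sigma_R$. The process is
$$\theta_{t+1}=H\theta_t+\eta_t,\qquad H=I-aQ,\qquad \eta_t\overset{\text{iid}}\sim\mathcal N(0,\kappa I). \tag{2}$$

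### 3.2 Gradient descent

GD with learning rate $\beta>0$ is the recursion (2) with $(a,\kappa)$ replaced by $(\beta,0)$. We write $\theta_{\rm ES}$ and $\theta_{\rm GD}$ for the iterates after $T\ge1$ steps from $\theta_0$.

The symmetric matrix $Q$ has rank $r$, eigenvalues $\lambda_k$ and orthonormal eigenvectors $u_k$. The orthogonal projection onto its range, the *active* subspace, is $P$. The projection onto the *flat* subspace is $P^\perp=I-P$.

## 4 Theoretical Interpretation

This section describes the theorem and the argument. Formal statements are in Appendix A and complete proofs are in Appendix B.

**One step from the reward variance.** For any reward of polynomial growth, the population-normalized update satisfies (Prop. 2)
$$\mathbb E\,\Delta\theta=\frac{\alpha\sigma\nabla m}{\sqrt V},\qquad
\operatorname{Cov}\Delta\theta=\kappa\Big[I+\frac{\sigma^2}{V}\big(\nabla m\,\nabla m^\top+\nabla^2V\big)\Big]. \tag{3}$$
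On the quadratic landscape, $V(x)=\sigma^2\|Qx\|^2+\text{const}$, so $\sigma^2\nabla^2V=2\sigma^4Q^2$. This is the curvature term that the original proof obtains by sorting fifteen Wick pairings into four classes and cancelling against lower moments.

**Signal and diffusion.** The surrogate keeps the mean step and the isotropic part of (3). Its displacement is (Prop. 3)
$$\theta_{\rm ES}-\theta_0=\underbrace{(H^T-I)\theta_0}_{\text{signal}}+\underbrace{\sum_{t=1}^TH^{t-1}\eta_{T-t}}_{\text{diffusion}}. \tag{4}$$
This stage was already short in the original. Our only economy here is to treat GD as its noiseless case.

**Geometry of the solutions.** With stable step sizes the active component stays bounded in mean square, while the flat component is an independent random walk. Pythagoras' theorem then gives (Prop. 4)
$$\|\theta_{\rm GD}-\theta_0\|^2=\mathcal O(r),\qquad
\mathbb E\|\theta_{\rm ES}-z\|^2=\frac{\alpha^2T(d-r)}N+\mathcal O(r)$$
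for both $z=\theta_0$ and $z=\theta_{\rm GD}$. Independence bounds the expected cosine between the two displacements by $\mathcal O(\sqrt{r/d})$.

**Removing the surrogate.** The last argument needs only an upper bound on the active component. For z-scored ES, a perturbation that points inward along an eigenvector scores at least as well as its mirror image. The drift therefore never points outward, which supplies such a bound (Prop. 5).

## 5 Discussion

The table records where each original result is recovered.

| Hoy et al. | Original argument | Here |
|---|---|---|
| Prop. 1 | Conditioning on the scores | Prop. 1, same idea |
| Props. 2–3 | Projection along the gradient; fourth- and sixth-order Wick expansions | Prop. 2, derivatives of $m$ and $V$ |
| Props. 4–5 | Two recursions | Prop. 3, one recursion |
| Props. 6–8, Remark 9 | Three spectral expansions; cosine estimated from typical norms | Prop. 4, one orthogonal splitting |

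The surrogate and the z-scored algorithm share their leading behavior, with relative error $\mathcal O(r/d)$ at every time. Their remainders differ: the time-uniform $\mathcal O(r)$ bound for the surrogate is false for the algorithm (Remark 4). The same remark shows that when $NT\ll d$, the displacement has the random-walk size on every landscape. Observing that size therefore does not by itself show that a landscape is flat.

## Appendix A. Theoretical Results

### A.1 ES along flat directions

**Proposition 1 (Exact random walk).** *Let $P$ be an orthogonal projection with $R(x)=R(Px)$ for all $x$. Under z-scored ES, the increments $P^\perp(\theta_{t+1}-\theta_t)$ are i.i.d. $\mathcal N(0,\kappa P^\perp)$ and independent of the process $(P\theta_t)$. In particular, for a constant reward with observation noise, $\Delta\theta\sim\mathcal N(0,\kappa I)$ and $\mathbb E\|\theta_T-\theta_0\|^2=\kappa Td$.* Proof in B.1.

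### A.2 One ES step on a general landscape

**Proposition 2 (Mean and covariance).** *Let $R$ be measurable and of polynomial growth, with $V(\theta)>0$. The population-normalized update at $\theta$ satisfies (3).*

*In particular, let $R(x)=-b^\top x-\frac12x^\top Qx$ with $Q$ symmetric, and put $v=b+Q\theta$. Then*
$$\sigma_R^2=\sigma^2\|v\|^2+\tfrac{\sigma^4}2\operatorname{Tr}Q^2+\sigma_\xi^2,$$
$$\mathbb E\,\Delta\theta=-\frac{\alpha\sigma v}{\sigma_R},\qquad
\operatorname{Cov}\Delta\theta=\kappa\Big[I+\frac{\sigma^2vv^\top+2\sigma^4Q^2}{\sigma_R^2}\Big].$$
Proof in B.2.

**Remark 1 (Alignment with the gradient).** The cases $Q=0$ and $b=0$ are Propositions 2 and 3 of Hoy et al. Adding the outer product of the mean gives
$$\mathbb E[\Delta\theta\,\Delta\theta^\top]=\kappa\Big[I+\frac{(N+1)\sigma^2vv^\top+2\sigma^4Q^2}{\sigma_R^2}\Big].$$
Their on-manifold fractions are this quadratic form at $v/\|v\|$, divided by the trace. For $Q=0$ the ratio is $\frac{1+(N+1)s}{d+(N+1)s}$, where $s=\sigma^2\|v\|^2/\sigma_R^2$.

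### A.3 Dynamics of the surrogate and of GD

**Proposition 3 (Signal and diffusion).** *For any symmetric $Q$, the recursion (2) satisfies (4), and the signal lies in the range of $Q$. With $\gamma_k=1-a\lambda_k$, the eigencoordinates of $\theta_T$ are independent and*
$$u_k^\top\theta_T\sim\mathcal N\Big(\gamma_k^T\,u_k^\top\theta_0,\ \ \kappa\sum_{j=0}^{T-1}\gamma_k^{2j}\Big). \tag{5}$$
*The same formulas with $(a,\kappa)=(\beta,0)$ describe GD.* Proof in B.3.

**Remark 2 (Stability and time scales).** The variance in (5) is $\kappa T$ if $\gamma_k^2=1$, and $\kappa(1-\gamma_k^{2T})/(1-\gamma_k^2)$ otherwise. Thus the ES mean and variance both converge exactly when $|\gamma_k|<1$, that is, when $0<\lambda_k<2/a$. Their limits are $0$ and $\kappa/(1-\gamma_k^2)$. A nonzero GD coordinate tends to zero exactly when $0<\lambda_k<2/\beta$. In either case, $\gamma_k^{2T}$ has half-life $-\log2/\log\gamma_k^2$.

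### A.4 Geometry of the ES and GD solutions

**Proposition 4 (Norm hierarchy and near-orthogonality).** *Let $Q\succeq0$. Suppose both methods are stable, so that for some $q<1$ we have $|1-a\lambda_k|\le q$ and $|1-\beta\lambda_k|\le q$ whenever $\lambda_k>0$. Let $\theta_{\rm ES}$ follow the surrogate, and put*
$$B=4\|P\theta_0\|^2+\kappa r\min\{T,\ (1-q^2)^{-1}\}.$$

1. *The displacement $\theta_{\rm GD}-\theta_0$ lies in the range of $Q$ and has squared norm at most $4\|P\theta_0\|^2$.*
2. *For $z=\theta_0$ and for $z=\theta_{\rm GD}$,*
$$0\le\mathbb E\|\theta_{\rm ES}-z\|^2-\kappa T(d-r)\le B.$$
3. *If $\theta_{\rm GD}\ne\theta_0$ and $d-r>2$, the angle $\phi$ between $\theta_{\rm ES}-\theta_0$ and $\theta_{\rm GD}-\theta_0$ satisfies*
$$(\mathbb E|\cos\phi|)^2\le\mathbb E\cos^2\phi\le\frac{B}{\kappa T(d-r-2)}.$$

Proof in B.4.

**Remark 3 (Constants and sharpness).** The notation $\mathcal O(r)$ in Hoy et al. treats the contribution of each active direction as bounded. In our terms, $\|P\theta_0\|^2=\mathcal O(r)$ with $\kappa$ and $q$ fixed. The condition on $\theta_0$ is necessary, since converged GD moves by exactly $\|P\theta_0\|$. Under this convention $B=\mathcal O(r)$ uniformly in $T$ and $d$, which gives their Propositions 6–8 and their cosine estimate.

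The order of the cosine is also sharp. Put $D=\theta_{\rm ES}-\theta_0$ and let $w$ be the unit vector along the GD displacement. Let $d\to\infty$ with $T$ and the active block fixed. The law of large numbers gives $\|D\|^2/d\to\kappa T$, and part 3 makes $\sqrt d\cos\phi$ uniformly integrable. Hence
$$\sqrt d\;\mathbb E\cos\phi\longrightarrow\frac{w^\top(H^T-I)\theta_0}{\sqrt{\kappa T}}.$$
The numerator tends to $\|P\theta_0\|$ as both methods converge.

### A.5 The same geometry without the surrogate

This subsection goes beyond the original theorem and is not used in its proof.

**Proposition 5 (Z-scored ES).** *Let $R(x)=-\frac12x^\top Qx$ with $Q\succeq0$ and $Q\neq0$, and let GD be stable. For all $\alpha,\sigma>0$ and $N\ge2$, the three conclusions of Proposition 4 hold for z-scored ES with*
$$B=4\|P\theta_0\|^2+2\alpha^2rT.$$
Proof in B.5.

For fixed $\alpha,N$ and $\|P\theta_0\|^2=\mathcal O(r)$, this gives $B/(\kappa T)=\mathcal O(r)$. So when $r\ll d$, the law $\alpha^2Td/N$ has relative error $\mathcal O(r/d)$ and the expected cosine is $\mathcal O(\sqrt{r/d})$, both uniformly in $T$.

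**Remark 4 (Short runs on any landscape).** Let $\Pi$ be a fixed orthogonal projection of rank $n\ge NT$. For z-scored ES on any landscape, $\Pi(\theta_T-\theta_0)=\frac\alpha NG\mathbf Z$ in orthonormal coordinates. Here $G$ is the $n\times NT$ standard Gaussian matrix of projected perturbations, and the vector $\mathbf Z$ of all scores has squared norm $NT$.

Gordon's theorem (Vershynin, 2012, Theorem 5.32) states that the expected smallest and largest singular values of $G$ lie in $[\sqrt n-\sqrt{NT},\ \sqrt n+\sqrt{NT}]$. Therefore
$$\left|\frac{\mathbb E\|\Pi(\theta_T-\theta_0)\|}{\sqrt{\kappa Tn}}-1\right|\le\sqrt{\frac{NT}{n}}.$$
Taking $\Pi=I$ shows that the random-walk size needs no flatness when $NT\ll d$. Taking $\Pi=P$ and $r=4NT$ gives $\mathbb E\|P(\theta_T-\theta_0)\|^2\ge\kappa r^2/(16N)$. This rules out a time-uniform $\mathcal O(r)$ remainder for z-scored ES.

## Appendix B. Detailed Derivations

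### B.1 Flat directions

*Proof of Proposition 1.* Condition on all the $P\epsilon_{t,i}$ and $\xi_{t,i}$ in the run. By induction on $t$, these determine every $P\theta_t$ and every score $Z_{t,i}$. The vectors $P^\perp\epsilon_{t,i}$ remain i.i.d. $\mathcal N(0,P^\perp)$. By (1), the flat increments are then independent centered Gaussians with covariance
$$\frac{\alpha^2}{N^2}\sum_iZ_{t,i}^2\,P^\perp=\kappa P^\perp.$$
This law does not depend on the conditioning, which proves the independence. For a constant reward take $P=0$. ∎

### B.2 One-step statistics

*Proof of Proposition 2.* Let $g$ be measurable and of polynomial growth. Then $\mathbb E\,g(x+\sigma\epsilon)=\int g(y)p_x(y)\,dy$, where $p_x(y)\propto e^{-\|y-x\|^2/2\sigma^2}$. Writing $\epsilon=(y-x)/\sigma$, we have $\sigma\nabla_xp_x=\epsilon\,p_x$ and $\sigma^2\nabla_x^2p_x=(\epsilon\epsilon^\top-I)p_x$. Gaussian decay permits differentiation under the integral, so
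$$\mathbb E[g\,\epsilon]=\sigma\nabla_x\mathbb E g,\qquad
\mathbb E[g\,\epsilon\epsilon^\top]=(\mathbb Eg)\,I+\sigma^2\nabla_x^2\mathbb Eg, \tag{6}$$
with $g$ evaluated at $x+\sigma\epsilon$.

Adding a constant to $R$ does not change the update, so assume $m(\theta)=0$. Averaging $Y$ and $Y^2$ over $\xi$ gives the functions $g=R$ and $g=R^2+\sigma_\xi^2$, whose expectations are $m(x)$ and $V(x)+m(x)^2$. At $x=\theta$, (6) therefore reads
$$\mathbb E[Y\epsilon]=\sigma\nabla m,\qquad
\mathbb E[Y^2\epsilon\epsilon^\top]=VI+\sigma^2\big(\nabla^2V+2\nabla m\,\nabla m^\top\big).$$
Thus $\operatorname{Cov}(Y\epsilon)=VI+\sigma^2(\nabla^2V+\nabla m\,\nabla m^\top)$. The update is $\alpha/\sqrt V$ times the average of $N$ independent copies of $Y\epsilon$, which proves (3).

For the quadratic reward,
$$Y(x)=R(x)-\sigma(b+Qx)^\top\epsilon-\tfrac{\sigma^2}2\sum_k\lambda_k(u_k^\top\epsilon)^2+\sigma_\xi\xi.$$
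The three random terms are uncorrelated: the first is odd in $\epsilon$, the second is even, and the third is independent of $\epsilon$. The squares $(u_k^\top\epsilon)^2$ are independent and have variance $2$. Hence
$$m(x)=R(x)+\text{const},\qquad V(x)=\sigma^2\|b+Qx\|^2+\tfrac{\sigma^4}2\operatorname{Tr}Q^2+\sigma_\xi^2.$$
Substitute $\nabla m(\theta)=-v$ and $\nabla^2V=2\sigma^2Q^2$ into (3). ∎

### B.3 Multi-step dynamics

*Proof of Proposition 3.* Iterating (2) gives (4). The matrix $H^T-I$ is a polynomial in $Q$ with no constant term, so the signal lies in the range of $Q$. In the eigenbasis, $H$ is diagonal with entries $\gamma_k$, and the coordinates of the $\eta_t$ are i.i.d. $\mathcal N(0,\kappa)$. Reading (4) coordinate by coordinate gives (5) and the independence. ∎

### B.4 Solution geometry

*Proof of Proposition 4.* By (5), GD fixes the flat coordinates and contracts the active ones. This proves part 1.

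For either choice of $z$, split
$$\theta_{\rm ES}-z=A_z+F,\qquad A_z=P(\theta_{\rm ES}-z),\qquad F=P^\perp(\theta_{\rm ES}-\theta_0).$$
By (5), both $Pz$ and $\mathbb EP\theta_{\rm ES}$ have norm at most $\|P\theta_0\|$. Each active coordinate has variance at most $\kappa\min\{T,(1-q^2)^{-1}\}$, and each flat coordinate has $\gamma_k=1$. Hence
$$\mathbb E\|A_z\|^2\le B,\qquad F\sim\mathcal N(0,\kappa TP^\perp)\ \text{ independently of }A_z. \tag{7}$$
Part 2 follows from $\|\theta_{\rm ES}-z\|^2=\|A_z\|^2+\|F\|^2$.

The GD displacement is orthogonal to $F$, so $|\cos\phi|\le\|A_{\theta_0}\|/\|F\|$. Square this and take expectations. Part 3 follows from (7) and the identity $\mathbb E[1/\chi_n^2]=1/(n-2)$, with $n=d-r$. ∎

This completes the proof of the signal–diffusion theorem.

### B.5 Extension to z-scored ES

*Proof of Proposition 5.* Since $Q\ne0$, each query has an atomless law, so the scores are defined almost surely. It suffices to establish (7), after which B.4 applies unchanged. Proposition 1 gives the claim about $F$, so only the bound on $A_z$ remains.

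First, $Z_i$ is nondecreasing in $Y_i$ when the other rewards are fixed. Indeed, if those $N-1$ rewards have mean $\mu$ and sum of squared deviations $S$, then
$$Z_i=\frac{(N-1)y}{\sqrt{NS+(N-1)y^2}},\qquad y=Y_i-\mu.$$

Now condition on $\theta_t$. Fix $i$ and an index $k$ with $\lambda_k>0$, and put $c=u_k^\top\theta_t$ and $e=u_k^\top\epsilon_i$. Condition also on all the randomness of this step except the sign of $e$, which remains uniform. That sign enters the rewards only through the term $-\sigma\lambda_kce$ of $Y_i$. Thus $Z_i$ is at least as large for the sign with $ce\le0$ as for the opposite sign, and $\mathbb E[Z_i\,ce]\le0$. Summing over $i$ and the active $k$ gives
$$\mathbb E\langle P\theta_t,\Delta\theta\rangle\le0.$$

By Cauchy–Schwarz and $\sum_iZ_i^2=N$, we have $\|P\Delta\theta\|^2\le\frac{\alpha^2}N\sum_i\|P\epsilon_i\|^2$. The right side has mean $\alpha^2r$, so
$$\mathbb E\|P\theta_{t+1}\|^2\le\mathbb E\|P\theta_t\|^2+\alpha^2r.$$
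Summing over $t$ and using $\|Pz\|\le\|P\theta_0\|$, we obtain
$$\mathbb E\|A_z\|^2\le2\,\mathbb E\|P\theta_T\|^2+2\|Pz\|^2\le4\|P\theta_0\|^2+2\alpha^2rT. \qquad ∎$$
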